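# Optimal In-situ Hamiltonian Learning with Arbitrarily Weak Static Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian learning is most informative when performed in situ, while a device evolves as it does in use. Existing many-body protocols reach the Heisenberg limit by interrupting the evolution, cancelling it, overpowering it with strong fields, or assuming a solvable structure. We prove that none of these is necessary. Every $k$-body Hamiltonian on $n$ qubits, with arbitrary connectivity and noncommuting terms, can be learned at the Heisenberg limit from uninterrupted evolution in static single-qubit fields of any strength $g>0$. We also determine the cost of weak control. If the coefficient vector has norm at most $\Lambda$, the optimal total evolution time for error $\epsilon$ is
$$\min\{(\Lambda/g)^k/\epsilon,\ \Lambda/\epsilon^2\},$$
up to a factor of the number of terms and logarithms. Product states and adaptive single-qubit measurements attain this law with one more factor of $n$. The protocol tolerates preparation and measurement errors at a level independent of $\epsilon$, as well as unknown field amplitudes. Its classical processing is expensive, so we also give a Heisenberg-limited hybrid algorithm that runs in polynomial time.

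## I. Introduction

Calibrating a quantum simulator means learning the Hamiltonian that acts while all its interactions are present. Two demands compete in this task. The experiment should disturb the device as little as possible. It should also reach error $\epsilon$ in total evolution time $O(1/\epsilon)$, the Heisenberg limit. Without any control, time of order $1/\epsilon^2$ is unavoidable in general, and in particular for thermalizing systems [1, 2].

Liu, Wu and Niu [3] met both demands for *parallel-learnable* Hamiltonians, which split into $2\times2$ blocks under a realizable change of basis. Their main example is the fully connected Ising model with a transverse field on one atom. They observed that every Hamiltonian has such blocks in a basis built from its eigenvectors, but that this basis is generally inaccessible. They asked which other experimental Hamiltonians can be brought within reach.

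| Work | Hamiltonians | Control during evolution | Dependence on $\epsilon$ |
|---|---|---|---|
| [1, 4–6] | local or sparse | repeated gates or cancellation | $\tilde O(1/\epsilon)$ |
| [2] | arbitrary | none | $\tilde\Theta(1/\epsilon^2)$ |
| [3] | parallel-learnable | alternating local fields | $O(1/\epsilon)$ |
| [7] | $n=O(1)$ | static, large compared with $H$ | $O(1/\epsilon)$ |
| [8] | geometrically local | static, strength $\mathrm{polylog}(1/\epsilon)$ | $\tilde O(1/\epsilon)$ |
| This work | all $k$-body | static, **any** strength $g>0$ | $O(1/\epsilon)$ |

*Table I. Control requirements of previous methods and of this work.*

General Heisenberg-limited methods replace the native dynamics by something simpler. This is done with gates or cancellation in [1, 4–6], and with dominant static fields in the two works closest to ours. Brahmachari, Zhu, Marvian and Tong [7] treat a constant number of qubits and prove the single-qubit lower bound $\Omega(1/(g\epsilon+\epsilon^2))$. Shin, Lee, Marvian and Tong [8] treat lattices, using fields that grow with the precision in order to delay thermalization. Their cost is polylogarithmic in $n$, which is better than ours when such fields are available. Neither algorithm covers fields weaker than the couplings.

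Here we show that the dynamics need not be simplified at all. A weak field leaves the system as complicated as before, but it shifts the energy levels, and the first $k+1$ moments of the shifted spectra determine every $k$-body coefficient. These moments can be learned at the Heisenberg limit without resolving a single level. No gap, geometry or genericity is assumed.

Several ingredients have precedents. Spectra under local fields were used for parameter estimation in [9], strong-field moments of the structure factor in [10], and energy conservation in [11]. The Loschmidt amplitude is a known characteristic function for the work done in a quench [12]. Successive halving of the error is standard [1, 5].

Section II states and proves the main results, Section III treats noise and implementation, and Section IV lists open questions. The Supplementary Material proves an auxiliary statistical lemma.

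## II. Results

### A. Problem definition

Write $\tau=2^{-n}\mathrm{tr}$ and $\|A\|_p=\tau(|A|^p)^{1/p}$. The operator norm is $\|A\|$, and the Euclidean norm of a vector is $|c|$. The locality $k$ is fixed, and constants in $O_k$ and $\Omega_k$ depend only on $k$.

**Definition II.1 (Problem 1).** Let $\mathcal P$ be a known set of $M$ nonidentity Pauli strings of weight at most $k$. It may contain all such strings. The device Hamiltonian is
$$H(c)=\sum_{P\in\mathcal P}c_PP,\qquad |c|\le\Lambda .$$
The task is to output $\hat c$ with $|\hat c-c|\le\epsilon$, with probability at least $1-\delta$.

**Definition II.2 (In-situ shot).** A shot prepares a state, applies $e^{-i(H+W)t}$ once, and measures. The field $W=\sum_i\mathbf b_i\cdot\boldsymbol\sigma_i$ is constant during the shot and satisfies $|\mathbf b_i|\le g$. The total evolution time $T$ is the sum of $t$ over all shots. As usual, $H$ does not act during preparation and readout.

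We assume $\epsilon\le\Lambda/6$ and $0\le g\le\Lambda/\sqrt n$. A stronger field can always be turned down. Put
$$\mu=\Big(\frac g\Lambda\Big)^k+\frac\epsilon\Lambda,\qquad \ell=\ln\frac{4nM}{\mu}.$$
Then $1/(\mu\epsilon)$ is within a factor of two of the minimum displayed in the abstract.

### B. Main results

**Theorem II.3 (Learning with weak fields).** Problem 1 can be solved by in-situ shots with product inputs, no ancillas, and
$$T=O_k\!\left(\frac{RM\,\ell^{\,k^2/2+2}\ln(2/\delta)}{\mu\,\epsilon}\right).$$
Either of two readouts can be used:

1. Random Clifford measurements give $R=1$, and the experiments are nonadaptive.
2. Adaptively chosen single-qubit measurements give $R=n$, and no entangling gate is used.

Since $\mu\ge(g/\Lambda)^k$, every fixed $g>0$ gives $T=O(1/\epsilon)$ with no logarithm of $\epsilon$. The overhead remains polynomial in $n$ even if the operator norm of the entire field is only $\Lambda/\mathrm{poly}(n)$.

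**Theorem II.4 (Matching lower bound).** Suppose $\mathcal P$ contains $X_1,\dots,X_k$ and $Z_1\cdots Z_k$. Any protocol of in-situ shots that solves Problem 1 with $\delta=1/3$ needs
$$T=\Omega_k\big(1/(\mu\epsilon)\big).$$
This holds with arbitrary inputs, ancillas and measurements, and with classical adaptivity between shots.

If each shot may consist of $L$ segments, each with its own static field and separated by arbitrary operations, the bound holds with $\mu$ replaced by $(g/\Lambda)^k+L\epsilon/\Lambda$.

Theorem II.3 bounds the use of the device, and its classical computation is exponential in general. A trusted circuit applied after the evolution removes that cost, at the price of a larger polynomial overhead.

**Theorem II.5 (Polynomial-time version).** Let $g>0$ and $\kappa=(k+\sqrt M\Lambda/g)^k$. Problem 1 can be solved by in-situ shots with product inputs, fields on at most $k$ qubits at a time, and
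$$T=O\big(M^{5/2}\kappa^3\ln(2M/\delta)/\epsilon\big).$$
The readout circuits and all classical computation have size polynomial in $n$, $\Lambda/g$, $\Lambda/\epsilon$ and $\ln(1/\delta)$.

### C. Methods

#### 1. Two-atom case

Let $H$ be any Hamiltonian of two atoms, and let $c_{12}$ be its coefficient of $Z_1Z_2$. Expanding the cube gives
$$c_{12}=\frac1{24g^2}\sum_{s_1,s_2=\pm1}s_1s_2\;\tau\big[(H+gs_1Z_1+gs_2Z_2)^3\big].$$
This is exact for every $g>0$, and the right side depends only on four spectra. For small $g$, knowing the levels to accuracy $\eta$ therefore determines $c_{12}$ to accuracy $O(\eta\Lambda^2/g^2)$.

The identity remains true for $n$ atoms. The difficulty is that there are then $2^n$ levels. Averaging independently sampled energies would take order $1/\eta^2$ samples, so the moments must be obtained in another way.

#### 2. Multi-atom case

Let $K,K'$ be traceless Hermitian operators with orthonormal eigenbases $|e_i\rangle$ and $|e'_j\rangle$. Draw $(i,j)$ with probability $2^{-n}|\langle e_i|e'_j\rangle|^2$, and let $E,E'$ be the two eigenvalues. Each is uniform on its own spectrum, counted with multiplicity. Define
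$$\omega=E-E',\qquad d(K,K')=\mathbb E|\omega|,\qquad F_t=\big|\tau(e^{iK't}e^{-iKt})\big|^2 .$$

**Lemma II.6 (The dynamics controls the levels).** We have $\mathbb E\omega^2=\|K-K'\|_2^2$ and $1-F_t\le t^2\|K-K'\|_2^2$. Moreover,
$$d(K,K')\le\frac2\pi\int_0^\infty\frac{1-F_t}{t^2}\,dt. \tag{1}$$

*Proof.* By definition, $\mathbb E\omega=\tau(K-K')=0$, $\mathbb E\omega^2=\tau[(K-K')^2]$ and $\mathbb Ee^{-i\omega t}=\tau(e^{iK't}e^{-iKt})$. For an independent copy $\tilde\omega$ of $\omega$, it follows that
$$1-F_t=\mathbb E\big[1-\cos((\omega-\tilde\omega)t)\big]\le t^2\,\mathbb E\omega^2 .$$
Since $|x|=\frac2\pi\int_0^\infty(1-\cos xt)\,t^{-2}dt$, the right side of (1) equals $\mathbb E|\omega-\tilde\omega|$. Jensen's inequality and $\mathbb E\tilde\omega=0$ show that this is at least $\mathbb E|\omega|$. ∎

The weight $t^{-2}$ is the source of the Heisenberg limit. Fitting an $M$-parameter model to $N$ shots of length $t$ gives infidelity of order $M/N$. That time scale then contributes about $M/(Nt)$ to (1), which is inversely proportional to the time spent.

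We next show that small $d$ forces the coefficients to agree. From now on the field is random:
$$W=g\sum_{i=1}^n s_i\sigma_i^{\alpha_i}, \tag{2}$$
with independent uniform signs $s_i$ and axes $\alpha_i\in\{x,y,z\}$. This one distribution probes all coefficients in parallel. Let
$$\bar d(c,c')=\mathbb E_W\,d\big(H(c)+W,\ H(c')+W\big).$$

We use hypercontractivity [13]: a Hermitian combination $A$ of Pauli strings of weight at most $k$ obeys
$$\|A\|_p\le(p-1)^{k/2}\|A\|_2\qquad(p\ge2). \tag{3}$$
Apply this to diagonal $A$ with $p=4$, and use Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. Every real polynomial $f$ of degree at most $w$ in uniform signs then satisfies
$$\mathbb E|f|\ge3^{-w}(\mathbb Ef^2)^{1/2}. \tag{4}$$

**Theorem II.7 (Stability).** There is $\gamma_k\in(0,1/3]$ with the following property. If $|c|,|c'|\le\Lambda$ and $0<\nu\le(g/\Lambda)^k+|c-c'|/\Lambda$, then
$$\bar d(c,c')\ge\lambda(\nu)\,|c-c'|,\qquad \lambda(\nu)=\frac{\gamma_k\,\nu}{\ln^{k^2/2}(9/\nu)} .$$

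*Proof.* Let $\varrho=|c-c'|>0$. On the joint probability space of $(W,E,E')$, define
$$Y=\max(|E|,|E'|)/\Lambda,\qquad \Xi=\max_{1\le w\le k}\mathbb E\big[|\omega|Y^w\big].$$
We bound $\Xi$ from below in two ways and then remove the weight $Y^w$.

*Step 1: spectral moments.* Let $\varrho_w$ be the norm of the weight-$w$ part of $c-c'$, and choose $w$ with $\varrho_w\ge\varrho/\sqrt k$. For fixed axes, consider
$$f_w(s)=\tau\big[(H(c)+W)^{w+1}\big]-\tau\big[(H(c')+W)^{w+1}\big].$$
The terms $W^{w+1}$ cancel, so $f_w$ has degree at most $w$ in $s$.

Fix a set $S$ of $w$ sites and put $P=\prod_{i\in S}\sigma_i^{\alpha_i}$. Expand each power into words in $H$ and the single-site fields. A word contributes to the monomial $\prod_{i\in S}s_i$ only if each site in $S$ occurs an odd number of times and each other site an even number of times. The word has length $w+1$, so it contains each site of $S$ once and $H$ once.

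There are $(w+1)!$ such words. The fields commute and the trace is cyclic, so they all have the same trace. The coefficient of the monomial in $f_w$ is therefore
$$(w+1)!\,g^w\,(c_P-c'_P), \tag{5}$$
where $c_P=c'_P=0$ for $P\notin\mathcal P$.

Let $X_\alpha$ be the sum of $(c_P-c_P')^2$ over the weight-$w$ strings that agree with the axes on their support. Then $X_\alpha\le\varrho_w^2$ and $\mathbb EX_\alpha=3^{-w}\varrho_w^2$, so $\mathbb E\sqrt{X_\alpha}\ge3^{-w}\varrho_w$. Parseval's identity, (4) and (5) give
$$\mathbb E|f_w|\ge(w+1)!\,(g/9)^w\varrho_w .$$
On the other hand, $f_w=\mathbb E[E^{w+1}-E'^{\,w+1}\mid W]$, and hence
$$\mathbb E|f_w|\le(w+1)\Lambda^w\,\Xi. \tag{6}$$
As $g\le\Lambda$, we obtain $\Xi\ge9^{-k}k^{-1/2}(g/\Lambda)^k\varrho$.

*Step 2: a bound that needs no field.* Since $|\omega|\le2\Lambda Y$ and $\mathbb E\omega^2=\varrho^2$, we also have $\Xi\ge\varrho^2/(2\Lambda)$. Averaging the two bounds gives
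$$\Xi\ge\beta\varrho,\qquad \beta=\frac{\nu}{2\cdot9^k\sqrt k}\le1. \tag{7}$$

*Step 3: removing the weight.* Both Hamiltonians have $\|H+W\|_2\le\Lambda+g\sqrt n\le2\Lambda$. By (3), $(\mathbb EY^p)^{1/p}\le4p^{k/2}$ for $p\ge2$. For $q\ge4$ and every $w\le k$, Hölder's inequality yields
$$\mathbb E\big[|\omega|Y^w\big]\le(\mathbb E|\omega|)^{1-2/q}(\mathbb E\omega^2)^{1/q}(\mathbb EY^{wq})^{1/q}\le\bar d^{\,1-2/q}\varrho^{2/q}\,G,$$
where $G=4^k(kq)^{k^2/2}$. Together with (7), this gives
$$\bar d/\varrho\ge(\beta/G)^{1+2/(q-2)}.$$
Choose $q=4+\ln(1/\beta)$. Then $\beta^{2/(q-2)}\ge e^{-2}$, $G^{2/(q-2)}=O_k(1)$ and $G=O_k(\ln^{k^2/2}(9/\nu))$. This proves the claim. ∎

#### 3. Analog learning algorithm

Fix an error radius $r$ and a number $a\in(0,1/2]$. A *setting* $\chi=(W,t,\phi)$ has three independent parts:

- The field $W$ is drawn from (2).
- The input $\phi$ is a uniformly random product of single-qubit Pauli eigenstates.
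- The time $t$ has density $\dfrac{a}{(1-a^2)\,r\,t^2}$ on $[a/r,\ 1/(ar)]$.

Direct integration gives
$$\mathbb Et^2=1/r^2,\qquad \mathbb Et\le3a\ln(1/a)/r. \tag{8}$$
Let $\rho_u(\chi)$ be the pure output state when the coefficient vector is $u$. Define the mean infidelity
$$\mathcal I(u,v)=\mathbb E_\chi\big[1-\mathrm{tr}\,\rho_u(\chi)\rho_v(\chi)\big].$$

For a unitary with Pauli expansion $V=\sum_Qv_QQ$, averaging over the input gives
$$\mathbb E_\phi|\langle\phi|V|\phi\rangle|^2=\sum_Q3^{-\mathrm{wt}(Q)}|v_Q|^2 .$$
Take $V=e^{iK't}e^{-iKt}$, for which $|v_I|^2=F_t$ and $\sum_Q|v_Q|^2=1$. With Lemma II.6 and (8), we find
$$\tfrac23\,\mathbb E_{W,t}(1-F_t)\le\mathcal I(u,v)\le\mathbb E_{W,t}(1-F_t)\le|u-v|^2/r^2. \tag{9}$$

Now split the integral (1) at $a/r$ and $1/(ar)$. Bound the first part by Lemma II.6, the second by (9), and the third by $1-F_t\le1$. If $|u-v|\le2r$ and $\mathcal I(u,v)\le a^2$, the result is
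$$\bar d(u,v)\le\frac2\pi\Big(4ar+\frac32ar+ar\Big)<5ar. \tag{10}$$

It remains to find a model with small mean infidelity. This is a statistical step, proved in the Supplementary Material by adapting [14] and [15].

**Lemma II.8 (Fitting).** Suppose the true vector $u^*$ belongs to a known finite set $\mathcal N$. There is an absolute constant $C$ such that, with either readout, $N\ge CRa^{-2}\ln(2|\mathcal N|)$ shots with independent settings produce $\hat u\in\mathcal N$ satisfying $\mathcal I(u^*,\hat u)\le a^2$ with probability at least $0.9$.

> **Algorithm 1.** Set $a=\lambda(\mu/6)/60$ and $\hat c=0$. Choose $N=O(RMa^{-2}\ln(RM/a))$ large enough for Lemma II.8 with $|\mathcal N|=(41N)^M$.
>
> For $j=\lceil\log_2(\Lambda/\epsilon)\rceil,\dots,1$, put $r=2^j\epsilon$ and do the following.
>
> 1. Let $\mathcal N$ be a maximal $r/(20N)$-separated subset of $\{u:|u|\le\Lambda,\ |u-\hat c|\le r\}$.
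> 2. Run the procedure of Lemma II.8 independently $O(j+\ln(1/\delta))$ times. Abandon a run, returning $\hat c$, if its evolution time is about to exceed $20N\,\mathbb Et$.
> 3. Replace $\hat c$ by an output that lies within $r/3$ of more than half the outputs, if one exists.

*Proof of Theorem II.3.* We show that a stage starting with $|c-\hat c|\le r$ ends with $|c-\hat c|\le r/2$, except with probability $\delta2^{-j}$. The starting condition holds at the first stage because $r\ge\Lambda$.

A volume bound gives $|\mathcal N|\le(41N)^M$. By maximality, some $u^*\in\mathcal N$ has $|c-u^*|\le r/(20N)$.

Suppose first that the device has coefficients $u^*$ and that runs are never abandoned. With probability at least $0.9$, a run returns $\hat u$ with $\mathcal I(u^*,\hat u)\le a^2$. Then (10) gives
$$\bar d(u^*,\hat u)<\lambda(\mu/6)\,r/12 .$$
If $|u^*-\hat u|$ exceeded $r/12\ge\epsilon/6$, Theorem II.7 would apply with $\nu=\mu/6$ and contradict this inequality. Hence $|u^*-\hat u|\le r/12$ and $|c-\hat u|\le r/6$.

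Now restore the true coefficients $c$. Given the previous record, the law of one shot changes in total variation by at most
$$\mathbb E_\chi\sqrt{1-\mathrm{tr}\,\rho_c\rho_{u^*}}\le\sqrt{\mathcal I(c,u^*)}\le\frac1{20N}.$$
The law of the whole run therefore changes by at most $1/20$. By Markov's inequality, the run is abandoned with probability at most $1/20$. So each run lands within $r/6$ of $c$ with probability at least $0.8$.

By Hoeffding's inequality, more than half the runs do so, except with probability $\delta2^{-j}$. Step 3 then has a valid choice, and every valid choice is within $r/3+r/6=r/2$ of $c$. The failure probabilities sum to at most $\delta$, and the last stage ends with error at most $\epsilon$.

Finally, (8) bounds the total time by
$$\sum_{j\ge1}O\!\left(\big(j+\ln(1/\delta)\big)\frac{Na\ln(1/a)}{2^j\epsilon}\right)=O_k\!\left(\frac{RM\ell^2\ln(2/\delta)}{a\,\epsilon}\right),$$
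and $1/a=O_k(\ell^{k^2/2}/\mu)$. With Clifford readout, the estimates enter only the classical processing, so the experiments are nonadaptive. ∎

#### 4. Analog-digital hybrid learning algorithm

The hybrid algorithm undoes the estimated evolution with a trusted circuit, as in [16]. Over long times, such an echo retains the components of the error along conserved quantities. Weak fields make this sufficient, because every Pauli string is a signed average of conserved quantities.

*Proof of Theorem II.5.* Use the same radii $r=2^j\epsilon$. Suppose $|\hat c|\le\Lambda$ and $\Delta=H(c)-H(\hat c)$ has $\|\Delta\|_2\le r$. Set $t=1/(8\kappa\sqrt M\,r)$.

Fix $P=P_1\cdots P_w\in\mathcal P$, written as a product of single-site factors. For signs $s$, let
$$\hat K_s=H(\hat c)+g\sum_{i\le w}s_iP_i,\qquad K_s=\hat K_s+\Delta .$$
Counting words as in (5) gives
$$\mathbb E_s\big[s_1\cdots s_w\,\hat K_s^{\,w}\big]=w!\,g^wP. \tag{11}$$

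Define $\Delta_s(u)=e^{i\hat K_su}\Delta e^{-i\hat K_su}$ and $A_s=\int_0^t\Delta_s(u)\,du$. Then $\tau(A_s)=0$. Since $\hat K_s^w$ is conserved, $\tau(\hat K_s^wA_s)=t\,\tau(\hat K_s^w\Delta)$.

The Pauli expansion of $\hat K_s^w$ has at most $(M+k)^k$ terms. Its coefficients are real, with absolute sum at most $(\sqrt M\Lambda+kg)^w$. Thus (11) provides efficiently computable numbers $\gamma_{s,Q}$ such that
$$c_P-\hat c_P=\frac1t\sum_{s,\;Q\ne I}\gamma_{s,Q}\,\tau(QA_s),\qquad \Gamma:=\sum_{s,\;Q\ne I}|\gamma_{s,Q}|\le\kappa. \tag{12}$$

> **Algorithm 2 (one shot).**
>
> 1. Draw $(s,Q)$ with probability $|\gamma_{s,Q}|/\Gamma$. Choose a single-qubit Pauli operator $O$ that anticommutes with $Q$, and put $Q'=iQO$.
> 2. Prepare a random product eigenstate of $Q'$ with eigenvalue $+1$, so that the average input is $(I+Q')/2^n$.
> 3. Evolve under $K_s$ for time $t$. Then apply $e^{i\hat K_st}$ as a circuit and measure $O$, obtaining $y=\pm1$.
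> 4. Record $\Gamma\,\mathrm{sgn}(\gamma_{s,Q})\,y/(2t)$.

Write $V=e^{i\hat K_st}e^{-iK_st}=I+\xi$. From $\dot V=-i\Delta_s(t)V$ and the Cauchy–Schwarz inequality,
$$\|\xi\|_2\le tr,\qquad \|\xi+iA_s\|_1\le t^2r^2/2 .$$
The conditional mean of $y$ is $\tau(V^\dagger OVQ')$. Using $OQ'=-iQ$ and $Q'O=iQ$, it equals
$$-i\tau(\xi^\dagger Q)+i\tau(\xi Q)+\tau(\xi^\dagger O\xi Q').$$
This is within $2t^2r^2$ of $2\tau(QA_s)$.

A product formula [17] implements the circuit to operator-norm error $t^2r^2$ with polynomially many gates. This changes the mean by at most another $2t^2r^2$. By (12), the record estimates $c_P-\hat c_P$ with bias at most $2\kappa tr^2=r/(4\sqrt M)$.

The record has magnitude at most $4\kappa^2\sqrt M\,r$. By Hoeffding's inequality, $O(\kappa^4M^2\ln(2^jM/\delta))$ shots per coefficient make every error at most $r/(2\sqrt M)$, except with probability $\delta2^{-j}$.

Add these estimates to $\hat c$ and project onto the ball of radius $\Lambda$. The new error is at most $r/2$. The stage takes time $O(\kappa^3M^{5/2}\ln(2^jM/\delta)/r)$, and summing over $j$ completes the proof. ∎

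### D. Optimality discussion

The exponent $k$ has a physical origin. A weak field tilts each precession axis by only $O(g/\Lambda)$. A coupling transverse to $k$ such axes survives time averaging only through the product of all $k$ tilts. The following argument extends the single-qubit bound of [7].

*Proof of Theorem II.4.* Let $h=\Lambda/2^{k+1}$, $\theta=3\epsilon$ and $P=Z_1\cdots Z_k$. The Hamiltonians
$$H_0=h\sum_{i=1}^k2^iX_i,\qquad H_1=H_0+\theta P$$
are both admissible, and a learner must distinguish them. Write $K_b=H_b+W$ for any allowed field, and assume first that $g\le h/k$.

On qubit $i\le k$, the operator $K_0$ acts as $\Omega_i\mathbf u_i\cdot\boldsymbol\sigma_i$, where $\mathbf u_i$ is a unit vector and $|\Omega_i-2^ih|\le g$. Decompose $Z_i=\sum_{m=-1}^1Z_i^{(m)}$ with $[K_0,Z_i^{(m)}]=2m\Omega_iZ_i^{(m)}$. Then
$$\|Z_i^{(\pm1)}\|\le1,\qquad\|Z_i^{(0)}\|=|\mathbf u_i\cdot\hat z|\le g/h .$$

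For nonzero $m\in\{-1,0,1\}^k$, the number $\sum_im_i2^i$ is a nonzero even integer. Hence $|\sum_im_i\Omega_i|\ge2h-kg\ge h$. Dividing each oscillating component of $P$ by its frequency gives
$$P=P_0+[K_0,S],\qquad\|P_0\|\le(g/h)^k,\qquad\|S\|\le s:=3^k/(2h).$$

Duhamel's formula reads
$$e^{iK_0t}e^{-iK_1t}-I=-i\theta\int_0^te^{iK_0u}Pe^{-iK_1u}\,du .$$
The commutator part of the integrand satisfies
$$e^{iK_0u}[K_0,S]e^{-iK_1u}=-i\frac{d}{du}\big(e^{iK_0u}Se^{-iK_1u}\big)+\theta\,e^{iK_0u}SPe^{-iK_1u}.$$
The two propagators therefore differ in norm by at most $2\theta s+\zeta t$, where $\zeta=\theta(g/h)^k+\theta^2s$. They also differ by at most $\theta t$. Since $\min(t,2s)\le\sqrt{2st}$,
$$\|e^{-iK_0t}-e^{-iK_1t}\|\le\theta\sqrt{2st}+\zeta t .$$

Purify a shot with $L$ segments of total duration $t$. By the triangle and Cauchy–Schwarz inequalities, its two possible final vectors are at distance at most $D=\theta\sqrt{2sLt}+\zeta t$. The affinity $B=\sum_y\sqrt{p_0(y)p_1(y)}$ of the outcome laws is at least the modulus of their overlap. Hence
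$$1-B\le\min(1,D^2/2)\le\Gamma_0t,\qquad\Gamma_0=2\theta^2sL+\zeta .$$
If instead $g>h/k$, the bound $D\le\theta t$ gives the same inequality with $\Gamma_0=\theta$. In both cases,
$$\Gamma_0=O_k\big(\epsilon\,[(g/\Lambda)^k+L\epsilon/\Lambda]\big).$$

Suppose $\Gamma_0T\le1$, since otherwise we are done. Condition on the first outcome and induct on the number of shots, using
$$(1-\Gamma_0t)\big(1-\Gamma_0(T-t)\big)\ge1-\Gamma_0T .$$
This shows that the complete records have affinity at least $1-\Gamma_0T$. Success probability $2/3$ requires total variation distance at least $1/3$, and thus affinity at most $\sqrt8/3$. Therefore $\Gamma_0T\ge1/20$. ∎

With Clifford readout, the upper and lower bounds differ by a factor $M\,\mathrm{polylog}(nM/\mu)$. For the dense model at small $\epsilon$, a factor $M^{1-1/(2k)}$ is necessary even with unrestricted control [6]. We do not prove that this factor multiplies the cost of weak fields.

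## III. Experiment deployment

### 1. Robustness against realistic error

**Proposition III.1.** Theorem II.3 remains valid if, given any history, noise changes the outcome law of each shot by at most $1/(20N)$ in total variation, on average over its setting.

*Proof.* The law of a run changes by at most another $1/20$. Each run thus succeeds with conditional probability at least $3/4$, which suffices for the majority step. ∎

*State preparation and readout error.* We have $N=O_k(RM\ell^{k^2+1}/\mu^2)$. For $g>0$, the tolerated error per shot is therefore inverse polynomial in $n$ and $\Lambda/g$, uniformly in $\epsilon$.

*Decoherence and time-dependent coherent error.* An additional time-dependent Lindblad generator of diamond norm at most $\gamma$ changes a shot by at most $\gamma t$. By (8), rates up to $\gamma=\Omega_k\big(\mu\epsilon/(RM\ell^{k^2/2+2})\big)$ are tolerated. Some dependence on $\epsilon$ is unavoidable, since a constant drift can imitate a change of $c$.

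*Miscalibrated fields.* Static errors in the field amplitudes may be of constant relative size.

**Theorem III.2.** Let $k\ge2$ and $g>0$. Suppose that requesting the field $\pm g\sigma_i^\alpha$ produces $\pm b_{i\alpha}\sigma_i^\alpha$, with unknown fixed $b_{i\alpha}\in[g/2,g]$. Then Theorem II.3 holds for learning $(c,b)$ jointly, with $M$ replaced by $M+3n$.

*Proof.* Switch the field on site $i$ on or off according to an additional fair bit $e_i$. The vector $(c,b)$ has norm at most $2\Lambda$, so we begin one stage earlier and take the nets within the admissible set of pairs.

For two admissible pairs at distance $\varrho$,
$$\mathbb E\omega^2=|c-c'|^2+\tfrac16|b-b'|^2\in[\varrho^2/6,\ \varrho^2].$$
Thus (9), (10) and Steps 2–3 of Theorem II.7 carry over, up to constants. It remains to replace Step 1 by a proof that $\varrho=O_k((\Lambda/g)^k\,\Xi)$.

Averaging $f_1$ over the signs gives
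$$|c|^2-|c'|^2+\sum_ie_i\big(b_{i\alpha_i}^2-b_{i\alpha_i}'^{\,2}\big).$$
This has degree one in the signs $2e_i-1$, with coefficients of magnitude at least $g|b_{i\alpha_i}-b'_{i\alpha_i}|/2$. Jensen's inequality, (4) and averaging over the axes give $\mathbb E|f_1|\ge g|b-b'|/18$. By (6),
$$|b-b'|\le36(\Lambda/g)\,\Xi .$$

Let $b_P$ be the product of the amplitudes along a weight-$w$ string $P$. The polynomial $f_w$ now has degree at most $w+1$. With probability $6^{-w}$, all fields on the support of $P$ are on and aligned with it. The coefficient (5) is then $(w+1)!\,(b_Pc_P-b'_Pc'_P)$.

As in Step 1, the vector $(b_Pc_P-b'_Pc'_P)_{\mathrm{wt}(P)=w}$ therefore has norm $O_k(\Lambda^w\Xi)$. Since $b_P\ge(g/2)^w$ and $|b_P-b'_P|\le wg^{w-1}|b-b'|$, the weight-$w$ part of $c-c'$ has norm
$$O_k\big([(\Lambda/g)^w+(\Lambda/g)^2]\,\Xi\big).$$
Summing over $w\le k$ proves the claim. ∎

### 2. Experimental proposal

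Consider a Rydberg array at its working point,
$$H=\sum_{i<j}c_{ij}Z_iZ_j+\sum_i(a_iX_i+d_iZ_i),$$
with all coefficients unknown and bounded by $J$. The block structure of [3] uses a transverse drive on only one atom at a time. In Algorithm 1 all drives stay on, and each shot adds only a small random static offset on each atom.

Here $M=O(n^2)$ and $\Lambda=O(nJ)$, so the whole coefficient vector is learned to Euclidean error $\epsilon$ in time $\tilde O(Rn^4(J/g)^2/\epsilon)$. This model also contains the hard instance of Theorem II.4, so the dependence on $g^{-2}$ cannot be improved. These are worst-case bounds. We have not optimized the constants or simulated the protocol.

## IV. Conclusion

Heisenberg-limited learning in situ is possible for every few-body Hamiltonian. It needs neither accessible invariant subspaces nor a field that suppresses thermalization. At fixed system size and up to logarithms, the worst-case time passes from the standard quantum limit to the Heisenberg limit at $\epsilon\sim\Lambda(g/\Lambda)^k$.

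Three questions remain open. Our polynomial-time algorithm scales as $g^{-3k}$, and we do not know whether the optimal $g^{-k}$ is attainable efficiently. The optimal joint dependence on $n$ and $g$ is not determined. It is also unclear whether nonadaptive single-qubit measurements suffice with polynomial overhead.

---

# Supplementary Material

## I. Proof of Lemma II.8 with Clifford readout

We combine classical shadows [14] with minimum-distance selection [18]. Apply a uniformly random Clifford unitary $U$ to $\rho$ and measure in the computational basis, obtaining $y$. Put
$$\hat\rho=(2^n+1)U^\dagger|y\rangle\langle y|U-I .$$
By [14], $\mathbb E\hat\rho=\rho$, and $\mathrm{tr}(O\hat\rho)$ has variance at most $3\,\mathrm{tr}\,O^2$ for Hermitian $O$.

For Hermitian functions of the setting, write $\langle A,B\rangle=\mathbb E_\chi\mathrm{tr}[A(\chi)B(\chi)]$. For each pair $u,v\in\mathcal N$ with $\mathcal I(u,v)>0$, define the unit vector
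$$O_{uv}=\frac{\rho_u-\rho_v}{\sqrt{2\mathcal I(u,v)}} .$$
The statistic $\mathrm{tr}[O_{uv}(\chi)\hat\rho]$ has mean $\langle O_{uv},\rho_{u^*}\rangle$ and second moment at most $4$. With $O(a^{-2}\ln(2|\mathcal N|))$ shots, median-of-means estimation finds all these means to within $a/2$, with probability at least $0.9$.

Output any $\hat u$ whose predictions $\langle O_{uv},\rho_{\hat u}\rangle$ are within $a/2$ of all the estimates. On the good event, $u^*$ qualifies. Then either $\mathcal I(\hat u,u^*)=0$, or
$$\sqrt{2\mathcal I(\hat u,u^*)}=\langle O_{\hat uu^*},\,\rho_{\hat u}-\rho_{u^*}\rangle\le a .\qquad∎$$

## II. Proof of Lemma II.8 with single-qubit readout

We adapt the certification measurement of Gupta, He and O'Donnell [15] to a mixed reference state $\sigma$. The measurement $\mathsf M_\sigma$ has three steps.

1. Choose $j\in\{1,\dots,n\}$ uniformly. Measure qubits $1,\dots,j-1$ along $z$, obtaining $x$.
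2. Measure qubits $j+1,\dots,n$ in order, obtaining $y$. For each qubit, compute its two Bloch vectors in $\sigma$, conditioned on the outcomes so far and on qubit $j$ being $|0\rangle$ or $|1\rangle$. Measure along an axis perpendicular to both.
3. Choose $e\in\{0,1,2,3\}$ uniformly. If $e=0$, measure qubit $j$ along $z$, obtaining $b$. Otherwise measure it along axis $e$ of an orthonormal frame whose first axis is parallel to its Bloch vector in $\sigma$ given $(x,y)$.

Conditioning on an event of probability zero imposes no constraint on an axis.

**Lemma S.1.** Let $p$ and $q$ be the laws of the full record of $\mathsf M_\sigma$ on a pure state $\psi$ and on $\sigma$. Then
$$1-\langle\psi|\sigma|\psi\rangle\le48\,n\,\mathrm{KL}(p\|q).$$

*Proof.* Let $h_{j,e}^2=\sum(\sqrt p-\sqrt q)^2$, computed conditionally on $(j,e)$. Relative entropy dominates this quantity, so $\sum_{j,e}h_{j,e}^2\le4n\,\mathrm{KL}(p\|q)$. It suffices to prove
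$$1-\langle\psi|\sigma|\psi\rangle\le12\sum_{j,e}h_{j,e}^2 .$$

For a partial outcome $o$ with projector $\Pi_o$, let $p(o)$ and $q(o)$ be its probabilities. Set
$$\bar p=\frac{p+q}2,\qquad\zeta=\frac{p-q}{p+q},\qquad m(o)=\frac{\sqrt\sigma\,\Pi_o|\psi\rangle}{\bar p(o)},$$
with $m=0$ and $\zeta=0$ where $\bar p=0$. All expectations below are under $\bar p$.

We have $|m|\le\sqrt{pq}/\bar p\le1$. If $\Pi_o$ has rank one, then $1-|m|^2=\zeta^2$. Additivity of the projectors makes $m$ a martingale under refinement of the outcome, starting from $|m(\emptyset)|^2=\langle\psi|\sigma|\psi\rangle$.

For the outcome $(x,b,y)$ we have $\mathbb E\zeta^2\le h_{j,0}^2$, because $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$. Reveal the computational basis one qubit at a time. Orthogonality of the martingale increments gives
$$1-\langle\psi|\sigma|\psi\rangle\le h_{n,0}^2+\sum_{j=1}^n\mathbb E|m(x,b)-m(x)|^2, \tag{S1}$$
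where $x$ has length $j-1$ in the $j$th term.

*The last qubit.* Fix $j$ and $(x,y)$, with probabilities $p,q>0$. In the frame of step 3, the conditional Bloch vectors of qubit $j$ are a unit vector $(n_1,n_2,n_3)$ for $\psi$ and $(\beta,0,0)$ for $\sigma$. Their fidelity is $f=(1+n_1\beta)/2$.

Put $s=\sqrt{1-n_1^2}$ and $s'=\sqrt{1-\beta^2}$. Let $B_e$ be the affinity of the two conditional outcome laws along axis $e$. Direct calculation gives
$$B_1^2=f+\frac{ss'}2,\qquad1-B_1^2\ge\frac{(s-s')^2}4,\qquad\sum_{e=2,3}(1-B_e^2)\ge\frac{s^2}4 .$$
Since $ss'\le\frac32s^2+\frac12(s-s')^2$, it follows that
$$1-\sqrt f\le1-f\le3\sum_{e=1}^3(1-B_e^2)\le6\sum_{e=1}^3(1-B_e).$$
Also $\bar p\,|m(x,y)|=\sqrt{pqf}$, and $1-|m|^2\le2(1-|m|)$. Therefore
$$\bar p\,\big(1-|m(x,y)|^2\big)\le p+q-2\sqrt{pqf}\le6\sum_{e=1}^3\big(p+q-2\sqrt{pq}\,B_e\big).$$
This is also true when $pq=0$. Summing over $(x,y)$ yields
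$$\mathbb E|m(x,b,y)-m(x,y)|^2\le1-\mathbb E|m(x,y)|^2\le6\sum_{e=1}^3h_{j,e}^2. \tag{S2}$$

*The increments.* Write $u=m(x,b,y)$ and $v=m(x,y)$. Let $\bar v(x)$ be the uniform average of $v$ over $y$. By the choice of axes in step 2, $q(x,b,y)$ is constant in $y$. Hence
$$\sum_y\bar p(x,b,y)\,(v-\bar v)=\sum_y(\bar p-q)(v-\bar v)=\sum_y\bar p\,\zeta\,(v-\bar v).$$
It follows that $|\mathbb E[v\mid x,b]-\bar v|\le2\,\mathbb E[\,|\zeta|\mid x,b]$.

Now $m(x,b)=\mathbb E[u\mid x,b]$, and $m(x)$ is its best mean-square approximation by a function of $x$. Jensen's inequality and (S2) give
$$\begin{aligned}\mathbb E|m(x,b)-m(x)|^2&\le\mathbb E|m(x,b)-\bar v|^2\\&\le2\,\mathbb E|u-v|^2+8\,\mathbb E\zeta^2\\&\le12\sum_{e=1}^3h_{j,e}^2+8h_{j,0}^2 .\end{aligned}$$
Substituting in (S1) proves the lemma. ∎

We finish with the standard Bayesian mixture argument [19]. Let $\pi_1$ be uniform on $\mathcal N$. At shot $i$, draw the setting $\chi$ and measure $\mathsf M_\sigma$ with
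$$\sigma=\sum_{u\in\mathcal N}\pi_i(u)\,\rho_u(\chi).$$
Obtain $\pi_{i+1}$ by Bayes' rule, leaving it unchanged after an outcome of likelihood zero.

When the truth is $u^*$, the expected increase of $\ln\pi_i(u^*)$ is the expected relative entropy in Lemma S.1. The total increase is at most $\ln|\mathcal N|$. Therefore
$$\sum_{i=1}^N\mathbb E\sum_u\pi_i(u)\,\mathcal I(u^*,u)\le48n\ln|\mathcal N| .$$
Choose $i$ uniformly and output $\hat u\sim\pi_i$. If $N\ge480\,na^{-2}\ln(2|\mathcal N|)$, then $\mathbb E\,\mathcal I(u^*,\hat u)\le a^2/10$. Markov's inequality completes the proof of Lemma II.8. ∎
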